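# Zero-Error Network Correlated Data Gathering: The Price of Explicit Communication and Codes That Beat It

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sink must collect correlated readings from the $N$ nodes of an undirected network with noiseless point-to-point links. If a vanishing error probability is tolerated, Slepian–Wolf coding is optimal. We ask what the task costs when the sink must be right on every input, allowing arbitrary interaction and network coding. For every network and every finite memoryless source, we determine the rate region within a factor $O(\log N)$, at zero error and at every positive worst-case reliability exponent. At zero error, explicit communication attains this factor in total cost: relays re-encode their data along a random overlay tree chosen without knowledge of the source. On planar networks its loss is only logarithmic in the compression gain. For layered sources, whose nodes hold prefixes of a common random string and independent private bits, we determine the zero-error region of every network within a factor 15. The code is nonlinear and checks data on traffic that is already passing through. On certain planar networks it beats every aggregation tree and every binary linear protocol by a factor $\Omega(\log N)$. The worst-case price of explicit communication at zero error is therefore $\Theta(\log N)$. Finally, for block lengths up to order $N^{1/4}$, two sources with almost equal entropies can differ in cost by a factor $\Omega(\log N)$.

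**Index Terms**—Correlated data gathering, explicit communication, nonlinear network coding, sensor networks, zero-error source coding.

## I. INTRODUCTION

### A. Lossless Data Gathering

There are two standard ways to exploit correlation when gathering sensor data. With Slepian–Wolf coding [24], a node compresses its reading against data it never sees. With *explicit communication*, it compresses only against data it has received.

Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer [7] studied the second approach. In their two-rate model, they found that its cost is governed by both the shortest path tree (SPT) and the minimum spanning tree (MST). Their lower bounds apply to a particular class of coding schemes. Do these costs belong to the schemes, or to the task?

With vanishing error they belong to the schemes. Suppose that $N$ sensors on a star almost always read the same value. A Slepian–Wolf code sends about one reading in total, while explicit communication sends $N$. But a deterministic Slepian–Wolf code is wrong on some inputs, and the sink cannot tell which. Explicit communication is lossless in the sense of a file compressor: an unexpected input lengthens the message and is still decoded correctly.

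We show that, once this guarantee is required, explicit communication with re-encoding is within a logarithmic factor of *every* protocol. We also construct codes that gain exactly this order.

### B. Related Work

The vanishing-error problem is solved by the cut conditions of Han [13]. Liu et al. [20] showed that Slepian–Wolf coding on shortest paths minimizes the cost.

Zero-error results cover special topologies. El Gamal and Orlitsky [8] treated two interacting parties, Koulgi et al. [17] separate encoders, and Kowshik and Kumar [18] directed trees, with outer bounds for acyclic networks.

Tree embeddings approximate the best *routing* within $O(\log N)$ for concave [2] and submodular [14] link costs. The cut program that we use also arises in robust network design [11]. Combining two-party cut bounds with metric embeddings is a technique of [5], [6]. Section III applies it to source coding, with a cut bound that depends on the reliability exponent.

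The work closest to our code is that of Alon, Efremenko, and Sudakov [1]. They use Behrend's construction [3] to test whether all nodes hold the same string, and gain up to a factor two over linear protocols. Vrana and Christandl [26] prove a related min-cut theorem for entanglement conversion. Shangguan and Tamo [23] study testing membership in a code. We borrow the sum-of-squares identity behind Behrend's construction. Our additions are to run the test on a message that carries other data, and to nest such tests in an arbitrary graph without a loss per level. The first idea is similar in spirit to catalytic computation [4].

A logarithmic advantage of coding over routing was recently obtained for undirected multiple unicast [27]. That is a different task, and we do not use the result.

### C. Main Contributions

- For all networks and finite memoryless sources, we approximate the rate region within $O(\log N)$ at every reliability exponent. At zero error, one source-independent random tree is $O(\log N)$-optimal in expected cost (Theorem 1).
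- On planar networks, if the best zero-error protocol saves a factor $\kappa$ over separate compression, such a tree saves $\Omega(\kappa/\log(1+\kappa))$, whatever the network size (Theorem 2).
- For layered sources, a new code achieves the zero-error cut bound within a factor 15 on every network (Theorem 3). This is our main construction.
- On planar examples, all aggregation trees and binary linear protocols lose $\Omega(\log N)$ against this code. Both guarantees for trees are therefore tight (Theorem 4).
- For block lengths up to order $N^{1/4}$, almost equal entropies do not determine the zero-error cost within $o(\log N)$ (Theorem 5).

### D. Outline of the Paper

Section II defines the problem. Section III gives the general bounds, and Section IV treats planar networks. Section V presents the nonlinear code. Section VI gives the two separations, and Section VII concludes.

## II. PROBLEM FORMULATION

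Let $G=(V\cup\{S\},E)$ be a connected undirected graph with sink $S$ and $|V|=N\ge2$. Sending a bit over link $e$ costs $w_e>0$, and $d$ denotes shortest-path distance. For $A\subseteq V$, let $\delta(A)$ be the set of links with exactly one end in $A$. Logarithms are binary.

The source $X=(X_v)_{v\in V}$ has finite alphabets. Node $v$ observes its component of $n$ independent samples.

A *protocol* gives each node a sequential program depending on its input block and on a public random string $\omega$. A step may send a bit on a link, wait for the next bit on a specified link, or halt. Thus silence and timing convey nothing. All nodes halt on every input, and the sink outputs an estimate of all blocks.

*Definition 1:* A protocol has *reliability* $\theta\in(0,\infty]$ if, for every input in the product of the alphabets, its error probability over $\omega$ is at most $2^{-\theta n}$. The case $\theta=\infty$ is called *zero error*.

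For sources with full support, this is the usual meaning of zero error. For other sources, inputs that violate the model must also be decoded.

The rate of a link is the expected number of bits it carries, in both directions, divided by $n$. The region $\mathcal R_\theta$ consists of the vectors $R$ such that, for every $\varepsilon>0$ and all large $n$, some protocol of reliability $\theta$ has rates at most $R_e+\varepsilon$. It is closed and upward closed, and it is convex by public randomization. The optimal cost is
$$C_\theta=\min_{R\in\mathcal R_\theta}\sum_e w_eR_e .$$

An *aggregation tree* $T$ is a tree on $V\cup\{S\}$ rooted at $S$, whose edges are realized by shortest paths of $G$. Each node $v$ decodes the data of its subtree $sbt(v)$ and sends it to its parent with a lossless variable-length code. This is a zero-error protocol of cost
$$c(T)=\sum_{v\in V}d(v,par(v))\,H(X_{sbt(v)}). \tag{1}$$
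Universal codes attain (1) without knowing the source. This is what we mean by explicit communication. Unlike the simplified scheme of [7], it lets relays re-encode the data they forward.

Several of our protocols end with the sink broadcasting an *alarm* bit. If it is set, all nodes send their uncompressed inputs.

*Lemma 1 (Pasting):* Fix $\omega$ and the inputs, and assign a string to each direction of each link. Suppose that every node, reading from its assigned incoming strings, halts having sent exactly its assigned outgoing strings. Then these are the strings of the actual run.

*Proof:* By induction on the steps of the actual run, each bit sent agrees with the assignment. Each node therefore follows its assumed computation. Since it halts, it completes that computation. ∎

In particular, if two runs have the same strings on $\delta(A)$, the inside of one and the outside of the other form a run.

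## III. THE COST OF RELIABILITY

### A. A Cut Bound Between the Two Regimes

Define
$$f_\theta(A)=\min\{H(X_A),\;H(X_A\mid X_{V\setminus A})+\theta\}.$$
Let $\mathcal P_\theta$ be the set of $R\ge0$ with $R(\delta(A))\ge f_\theta(A)$ for all $A\subseteq V$. As $\theta\to0$, these are the Slepian–Wolf conditions. At $\theta=\infty$, the conditioning disappears.

*Lemma 2 (Lower Bound):* $\mathcal R_\theta\subseteq\mathcal P_\theta$.

*Proof:* Suppose that $R\in\mathcal R_\theta$ and $R(\delta(A))<t<f_\theta(A)-5\varepsilon$ for some $\varepsilon>0$. Write $x$ and $y$ for the input blocks of $A$ and $V\setminus A$. For fixed $\omega$, call $(x,y)$ *good* if it is jointly $\varepsilon$-typical, the cut carries at most $nt$ bits, and the output is correct. By Markov's inequality, for large $n$ the input is good with probability at least some constant $p>0$.

Good pairs produce at most $2^{nt+o(n)}$ cut transcripts $\pi$. Let $a_\pi$ and $b_\pi$ count the distinct $x$ and $y$ among the good pairs with transcript $\pi$. By Lemma 1, all $a_\pi b_\pi$ combinations produce $\pi$, and their output depends only on $y$. So exactly $b_\pi$ of them are good, and the other $(a_\pi-1)b_\pi$ are decoded wrongly.

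Put $a=2^{n(H(X_A)-t-2\varepsilon)}$, which tends to infinity. Transcripts with $a_\pi\le a$ involve at most $2^{n(H(X_A)-2\varepsilon)+o(n)}$ typical blocks $x$, of total probability $o(1)$. Hence, on average over $\omega$, at least $(p/2)2^{n(H(X_V)-\varepsilon)}$ good pairs have $a_\pi>a$.

Now count the wrongly decoded pairs whose two components are each typical. The last two paragraphs bound their expected number from below, and Definition 1 bounds it from above:
$$\frac{ap}{4}\,2^{n(H(X_V)-\varepsilon)}\le 2^{-\theta n}\,2^{n(H(X_A)+H(X_{V\setminus A})+2\varepsilon)} .$$
This is impossible if $\theta=\infty$. Otherwise it gives $t\ge H(X_A\mid X_{V\setminus A})+\theta-5\varepsilon$, a contradiction. ∎

### B. Achievability

*Theorem 1 (Approximate Rate Region):* There is an $\alpha=O(\log N)$ such that, for every network, source, and $\theta\in(0,\infty]$,
$$\alpha\,\mathcal P_\theta\subseteq\mathcal R_\theta\subseteq\mathcal P_\theta .$$
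Moreover, a random aggregation tree that depends only on the weighted network satisfies $\mathbb E\,c(T)\le\alpha C_\infty$ for every source.

*Proof:* By [9], with Steiner nodes removed as in [12], there is a random tree $T$ on $V\cup\{S\}$, with edge lengths given by $d$, such that $\mathbb E\,d_T(u,v)\le\alpha_0d(u,v)$ for all $u,v$. Here $\alpha_0=O(\log N)$. A link belongs to $\delta(sbt(v))$ exactly when the tree path between its ends uses the edge above $v$. Thus, for every $R\ge0$,
$$\mathbb E\sum_v d(v,par(v))\,R(\delta(sbt(v)))\le\alpha_0\sum_e w_eR_e. \tag{2}$$
For $R\in\mathcal P_\infty$, the left side is at least $\mathbb E\,c(T)$. With Lemma 2, this proves the last claim.

Now let $\theta<\infty$ and $R\in\mathcal P_\theta$. The protocol has two phases.

First, order the nodes by increasing distance to $S$. Use Slepian–Wolf coding on shortest paths, each node coding at its entropy conditioned on the earlier nodes. The sink obtains an estimate $\hat x$ that is correct with probability tending to one. With $A_t=\{v:d(v,S)>t\}$, the cost approaches
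$$\int_0^\infty H(X_{A_t}\mid X_{V\setminus A_t})\,dt\le\int_0^\infty R(\delta(A_t))\,dt\le\sum_e w_eR_e. \tag{3}$$

Second, let $g_v$ be independent public random functions with values in $\{0,1\}^{\lceil\theta n\rceil}$. If $H(X_{sbt(v)})\le\theta$, node $v$ sends its parent all the data of its subtree. It can do so because its children satisfy the same inequality. Otherwise it sends $\bigoplus_{u\in sbt(v)}g_u(x_u)$. The sink raises the alarm unless $\bigoplus_v g_v(x_v)=\bigoplus_v g_v(\hat x_v)$.

For each input, a wrong $\hat x$ passes with probability at most $2^{-\theta n}$. The alarm has vanishing probability under the source, so it adds no rate. Since $\min\{H(X_A),\theta\}\le f_\theta(A)$, inequality (2) bounds the cost of this phase.

Hence, for all $\theta$, we have $C_\theta\le(1+\alpha_0)\sum_ew_eR_e$ for all $R\in\mathcal P_\theta$ and all positive weights. Put $\alpha=1+\alpha_0$. If $\alpha R\notin\mathcal R_\theta$, a strictly separating hyperplane gives nonnegative weights that violate this inequality. A small perturbation makes them positive, a contradiction. ∎

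If $G$ is a tree, every link is a cut, so Lemma 2 shows that explicit communication is exactly optimal at zero error.

The lemma also extends the lower bound of [7], up to a factor two, to arbitrary protocols. In the two-rate model, $H(X_v)=\bar r$ and $H(X_v\mid X_B)=r$ for every nonempty set $B$ of other nodes. Let $c_{SPT}=\sum_vd(v,S)$, and let $c_{MST}$ be the weight of an MST.

*Corollary 1 (Two-Rate Model):* For every $\theta$,
$$\max\{r\,c_{SPT},\ \tfrac12\min(\bar r,\theta)\,c_{MST}\}\le C_\theta\le r\,c_{SPT}+\bar r\,c_{MST}.$$

*Proof:* We have $H(X_A\mid X_{V\setminus A})\ge r|A|$, so (3) gives the first lower bound. Every cut has rate at least $\min(\bar r,\theta)$, and the cut relaxation of the MST has value at least $c_{MST}/2$ [10]. This gives the second.

The upper bound is a variant of [7, Sec. V]. Root the MST at $S$. The children of $S$ send it their readings. Every other node receives its parent's reading and sends its own, conditionally coded, along a shortest path. ∎

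For $\theta\ge\bar r$, this simple scheme is within a factor three of every protocol.

## IV. PLANAR NETWORKS

Let $c_0=\sum_vH(X_v)\,d(v,S)$ be the cost of ignoring correlation. For a nonconstant source, call $\kappa=c_0/C_\infty\ge1$ the *compression gain*.

*Theorem 2 (Size-Independent Bound):* If $d$ is the shortest-path metric of a planar graph, a source-independent random aggregation tree satisfies $\mathbb E\,c(T)=O(\log(1+\kappa))\,C_\infty$.

This covers complete networks of sensors in the plane with weights $\|u-v\|^\nu$, $\nu\ge2$. Their shortest paths can be taken in the Gabriel graph, which is planar.

*Proof:* By [16], for each $i$ there is a random partition into parts of diameter at most $2^i$ that separates $u$ and $v$ with probability at most $\beta d(u,v)/2^i$. Here $\beta$ is an absolute constant. Take such partitions for $2^i$ ranging from below the minimum distance to above the diameter. Let $\Pi_i$ be the common refinement of those with index at least $i$. It separates $u$ and $v$ with probability at most $2\beta d(u,v)/2^i$.

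Call $B\in\Pi_i$ *far* if $d(B,S)>2^i$. At the lowest level every $\{v\}\subseteq V$ is far and is its own leader. At the highest level no part is far. The children of a far part are far, and we choose its leader among theirs.

The leader of a far part sends the part's data to the leader of the parent part if that is far, and otherwise to $S$. Either distance is at most $2^{i+2}$. This defines an aggregation tree with
$$c(T)\le\sum_i2^{i+2}\sum_{B\in\Pi_i\text{ far}}H(X_B).$$

For parts with $d(B,S)>\kappa2^i$, use $H(X_B)\le\sum_{v\in B}H(X_v)$. Summing a geometric series for each $v$ bounds their contribution by $8c_0/\kappa=8C_\infty$.

For the other far parts, use $H(X_B)\le R(\delta(B))$ with an optimal $R\in\mathcal R_\infty$. A link $e$ is charged through an end $u\in B$ only if $2^i<d(u,S)\le(\kappa+1)2^i$. This holds for at most $1+\log(1+\kappa)$ indices. Each contributes at most $8\beta w_eR_e$ in expectation. The total is at most $16\beta(1+\log(1+\kappa))C_\infty$. ∎

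## V. A CONSTANT-FACTOR CODE FOR LAYERED SOURCES

### A. Checking Copies on Passing Traffic

We begin with an example. Node $u$ must send an integer vector $M$ to $u'$ through relays $v_1,\dots,v_m$. Every node $v$ on this path holds a vector $y_v$ of the same dimension. Suppose we already know that $y_u=y_{u'}=y$, and we wish to check that every relay also holds $y$.

Each relay adds its vector to the message. Node $u'$ receives $M'=M+\sum_ty_{v_t}$ and delivers $M'-m\,y_{u'}$. Consider the test
$$\sum_{t=1}^m\|y_{v_t}\|^2-2\langle y_{u'},M'\rangle+2\langle y_u,M\rangle+m\|y_u\|^2=0. \tag{4}$$
Each term is one integer known to one node, so the sink can evaluate (4) at negligible rate. The left side equals $\sum_t\|y_{v_t}-y\|^2$. The test therefore passes exactly when all copies agree, and then $M$ is delivered intact. The links carry essentially only the rate of $M$.

The message $M$ may itself belong to another check. We now nest this construction to arbitrary depth.

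### B. The Code

*Definition 2:* A source is *layered* if $X_v=(W_1,\dots,W_{h_v},Z_v)$, where the $W_t$ are bits, $Z_v$ consists of $r_v$ bits, and all these bits are independent and uniform. The integers $h_v,r_v\ge0$ are arbitrary.

Such sensors observe a common quantity at different resolutions. Here $H(X_A)=\max_{v\in A}h_v+\sum_{v\in A}r_v$. Equal $h_v$ and equal $r_v$ give the two-rate entropies.

*Theorem 3 (Constant Approximation):* For every network and every layered source,
$$15\,\mathcal P_\infty\subseteq\mathcal R_\infty\subseteq\mathcal P_\infty .$$

The difficulty is that through traffic must keep *all* of its connectivity at each level, since a constant loss per level would compound. The next lemma shows that the checks can be arranged without giving up any of it. A *$K$-path* has distinct ends in $K$ and no inner vertex in $K$.

*Lemma 3 (Rerouting):* Let $K$ be a set of vertices of a multigraph. Suppose that every nonempty vertex set disjoint from $K$ has at least $7k$ boundary edges. Then any family of edge-disjoint $K$-paths can be replaced by another, with the same pairs of ends, that has the following property. Call the unused edges *free*. The vertices outside $K$ can be partitioned into parts $B_1,B_2,\dots$ such that:

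(a) each part contains $k$ edge-disjoint spanning trees made of free edges;

(b) each part either meets at least $k$ of the paths, or has at least $k$ free edges to $K$ and the earlier parts.

*Proof:* See Appendix A.

*Proposition 1 (Nested Checks):* Let $\tilde G$ be a multigraph with even degrees, with vertex sets $\{S\}=K_0\subseteq K_1\subseteq\dots\subseteq K_D$. Let $k_j=2^{D-j}k$ for an integer $k\ge1$. For $1\le j\le D$, suppose that each node of $K_j$ holds a string of $k_jb$ bits, its *copy of layer $j$*. Suppose also that each node of $K_j\setminus\{S\}$ has $7k_j$ edge-disjoint paths to $S$.

Then a deterministic protocol lets $S$ decide whether all copies of every layer agree. It sends at most $(2+o(1))b$ bits per edge as $b\to\infty$.

*Proof:* We use Lovász's splitting theorem [21]. In a multigraph with even degrees, the edges at any vertex $v$ can be paired, and each pair $uv,vu'$ replaced by $uu'$, without changing the edge connectivity between any two other vertices. Loops are discarded.

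Split off the vertices outside $K_D$ to obtain $G_D$. For $i=D,\dots,1$, split off $K_i\setminus K_{i-1}$ in $G_i$ to obtain $G_{i-1}$. The graph $G_0$ has no edges.

The edges of $G_{i-1}$ correspond to edge-disjoint trails in $G_i$, which we shorten to $K_{i-1}$-paths. Connectivity to $S$ is preserved, so Lemma 3 applies to $G_i$, $K_{i-1}$, and $k_i$. It supplies the *paths, parts, and free edges of level $i$*. Each edge of $G_{i-1}$ still has its own path.

At level $i$, give label $t$ to the edges of the $t$th free spanning tree of each part. Give every other free edge, and every path, a new label of its own.

By padding, assume $b=s^2$ with $2^D\mid s$. The protocol makes $D$ passes, numbered $\ell=0,\dots,D-1$. In pass $\ell$, level $i$ works on layer $i+\ell$. This layer consists of $k_i$ symbols of $2^{-\ell}b$ bits each.

Every node of $K_i$ encodes its copy of that layer with a Reed–Solomon code of dimension $k_i$, having one coordinate per label. Any $k_i$ coordinates determine the copy. We read a coded symbol as a vector of $2^{-\ell}s$ integers in $[0,2^s)$. If $i+\ell>D$, all symbols of level $i$ are zero.

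**Algorithm 1** *Pass $\ell$:*

- To send a vector over an edge of $G_D$, forward it along the corresponding trail of $\tilde G$.
- To send a vector over an edge of $G_{i-1}$, apply Section V-A to its path in $G_i$. Node $v$ uses as $y_v$ its level-$i$ symbol with the label of that path. Each hop is a recursive transmission over an edge of $G_i$. The terms of (4) are reported to $S$.
- For every level and every free edge of that level, one end sends its symbol with the label of that edge. The other end reports to $S$ whether the delivered vector equals its own symbol.

The sink accepts if all comparisons and all tests (4) succeed in all passes.

*Rate.* Each edge of $G_i$ is free or lies on exactly one path. By induction on $i$, it is used exactly once per pass. On any input, each transmitted vector is a signed sum of a number of symbols that is bounded independently of $b$. Each entry therefore needs $s+O(1)$ bits. Pass $\ell$ uses at most $(1+o(1))2^{-\ell}b$ bits per edge, and the reports use $O(s)=o(b)$ bits. Summing over $\ell$ gives the bound.

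*Correctness.* Call an edge *faithful* in a pass if it delivers the vector that was sent. In pass $\ell$, a transmission over $G_i$ is modified only at levels $i'>i$, using layers $i'+\ell$. If the copies of those layers agree, the modifications cancel. Thus:

$(*)$ If all copies of each layer $j'>i+\ell$ agree, every edge of $G_i$ is faithful in pass $\ell$.

If all layers agree, all edges are faithful and the sink accepts.

Conversely, suppose that the sink accepts. We show that layer $j$ agrees, for $j=D,D-1,\dots,1$ in turn. For fixed $j$, we show by induction on $i\le j$ that all of $K_i$ holds the sink's copy. This is trivial for $i=0$.

For the step, consider pass $j-i$. The edges of $G_i$ are faithful by $(*)$. The $k_i$ free trees of a part show that its nodes agree in $k_i$ coordinates, so they hold a common copy. Both ends of every path lie in $K_{i-1}$ and hold the sink's copy. By (4), each inner node of a path agrees with the sink in that path's coordinate.

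Now take the parts in order. By Lemma 3(b), each agrees with the sink in $k_i$ distinct coordinates, through either its paths or its free edges to nodes already treated. It therefore holds the sink's copy. ∎

*Proof of Theorem 3:* By Lemma 2, only the first inclusion remains. Let $R\in\mathcal P_\infty$. By closedness, we may increase $R$ slightly and assume that it is rational. Put $h=\max_vh_v$.

One node with $h_v=h$ sends its common bits to $S$, and every node sends $Z_v$. The supply in any set $A$ is at most $H(X_A)$. By the max-flow min-cut theorem, these transmissions fit within $R$. If $h=0$, we are done. Otherwise we must check all prefixes against the sink's copy, raising the alarm on failure. Under the source, the alarm is never raised.

Identify the common bits with the interval $(0,h]$, at $n$ bits per unit length, so that $v$ holds $(0,h_v]$. Fix a large $D$. All nodes send their portion of $(0,2^{-D}h]$ directly, which adds at most $Nh2^{-D}$ to each rate.

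Cut $(h,2h]$ into intervals $I$ at the points of the form $2^jh_v$. For each $I$, let layer $j$ be $2^{-j}I$, for $1\le j\le D$. Over all $I$, these layers partition $(2^{-D}h,h]$. Each node holds all or none of any layer.

Fix $I$, and let $K_j$ consist of $S$ and the holders of layer $j$. These sets are nested. A cut separating a holder of layer $j$ from $S$ has rate at least $2^{-j}h$.

Replace each link $e$ by $7R_e2^Dk/h$ parallel edges, choosing $k$ so that these numbers are even integers. Proposition 1 applies with $b=n|I|/(2^Dk)$, up to rounding. The load on $e$ is at most
$$\frac{7R_e2^Dk}{h}\,(2+o(1))\,b=(14+o(1))\,nR_e\frac{|I|}{h}.$$
The lengths $|I|$ sum to $h$, so all checks together use rate $14R$. Letting $D\to\infty$ completes the proof. ∎

## VI. TWO LOGARITHMIC SEPARATIONS

### A. Trees and Linear Protocols

A *binary linear protocol* follows a fixed schedule. Every transmitted bit, and the sink's output, is a linear function over $\mathbb F_2$ of locally available bits. Each node may test local linear equations and request the alarm if one fails. Inputs in the support of the source raise no alarm, and without an alarm the output must be correct. Alarms are not charged, and the block length is arbitrary.

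For a layered source with $r_v=0$, every aggregation tree gives such a protocol of cost $c(T)$. Each node forwards its longest prefix and tests the others against it.

We use the diamond graphs known from online Steiner tree problems [15]. The graph $\Gamma_0$ is one edge joining $S$ to a node of level 0. To obtain $\Gamma_i$, replace every edge of $\Gamma_{i-1}$ by two parallel paths of length two. The new nodes have level $i$. The graph $\Gamma_D$ is planar and has $4^D$ edges, and $N\le4^D$.

*Theorem 4 (Nonlinear Coding Gain):* On $\Gamma_D$ with unit weights, take the layered source with $h_v=2^{D-i}$ at level $i$ and $r_v=0$. Then $C_\infty\le15\cdot4^D$. Every binary linear protocol, and hence every aggregation tree, costs at least $D\,4^{D-1}$.

*Proof:* See Appendix B.

The ratio is at least $D/60=\Omega(\log N)$. Also $\sum_vh_v=4^D$, so $c_0\le8^D$, while the single-node cuts give $C_\infty\ge4^D/2$. Thus $\kappa\le2^{D+1}$, and the guarantees for trees in Theorems 1 and 2 are both tight.

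The gap for trees persists for sources with full support. Indeed, both (1) and the cost of a fixed zero-error protocol are continuous in the source distribution.

### B. Entropies Do Not Determine the Cost

*Theorem 5 (Limit of Entropy Bounds):* For every $\varepsilon>0$ and all large $m$, there are a unit-weight network with $\Theta(m)$ nodes, an integer $q$, and sources $X$ and $Y$ such that:

- $(1-\varepsilon)H(Y_A)\le H(X_A)\le H(Y_A)$ for all $A\subseteq V$;
- $Y$ has a zero-error protocol of block length one and cost $O(qm)$;
- every zero-error protocol for $X$ of block length at most $m^{1/4}$ costs at least $(qm\log m)/160$ per sample.

*Proof:* See Appendix C.

## VII. CONCLUSIONS

When gathering must be correct on every input, each cut has to carry the unconditional entropy of the data behind it. Explicit communication with re-encoding meets this bound within $O(\log N)$, and its worst-case loss against arbitrary zero-error protocols is exactly $\Theta(\log N)$. For layered sources, nonlinear checks on passing traffic remove this loss on every network.

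Theorem 5 restricts the block length. We have not determined whether the cut bound can be off by more than a constant factor when both the protocol and the block length are unrestricted.

## APPENDIX A
## PROOF OF LEMMA 3

Consider pairs consisting of a path family with the prescribed ends and a partition of the vertices outside $K$. Call a pair *admissible* if (a) holds and each part also contains $2k$ edge-disjoint spanning trees, not necessarily free. The original paths with singleton parts are admissible.

Choose an admissible pair with the fewest parts. Subject to this, minimize the number of path edges that do not lie inside a part. Call a part *light* if it meets fewer than $k$ paths.

*No path enters a light part twice.* Suppose that one enters $B$ twice. Give each path that meets $B$ its own tree among the $2k$ trees of $B$. Replace the portion between its first and last vertices in $B$ by the route in that tree. The new paths are edge-disjoint $K$-paths. At least $k$ trees of $B$ are free, and other parts lose no free edges. Fewer path edges lie between parts, a contradiction.

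Hence paths use fewer than $2k$ boundary edges of a light part. It has more than $5k$ free boundary edges.

*Any $p\ge2$ light parts have fewer than $2k(p-1)$ free edges between them.* Otherwise take a minimal violating collection and contract each of its parts. By minimality, every partition of the collection into $p'$ classes has at least $2k(p'-1)$ free edges between classes. By the tree-packing theorem [22], this condition gives $2k$ edge-disjoint spanning trees of free edges in the contracted graph. Combine them with the trees inside the parts. The union then has $2k$ edge-disjoint spanning trees, and also $k$ free ones. Merging the collection gives an admissible pair with fewer parts, a contradiction.

Consequently, every nonempty collection of light parts has a member with fewer than $4k$ free edges to the others. List the parts that are not light first. Then repeatedly list such a member of the remaining light parts. It has more than $5k-4k=k$ free edges to $K$ and the earlier parts, which proves (b). ∎

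## APPENDIX B
## PROOF OF THEOREM 4

Each edge of $\Gamma_i$ expands in $\Gamma_D$ into a subgraph containing $2^{D-i}$ edge-disjoint paths between its ends. Every cut separating a level-$i$ node from $S$ therefore has at least $2^{D-i}$ edges. Thus the all-ones vector lies in $\mathcal P_\infty$, and Theorem 3 gives the upper bound.

Consider a binary linear protocol of block length $n$. Let $z$ be the vector of all common bits. Let $J_i$ index the bits held at level $i$ but at no later level, so $|J_i|\ge n2^{D-i-1}$.

Each node imposes linear equations on its input and the bits on its links, namely its encoding rules and its tests. The sink's equations also define the output $\hat x$. The joint solutions are exactly the runs without alarm.

Fix a node $v$ of level $i\ge1$ and an index $t\in J_i$. The form $x_{v,t}+\hat x_{v,t}$ vanishes on all solutions, so it is a sum of local equations. In this sum, the terms in the bits of a link $e$ must cancel between its two ends. Both ends therefore contribute the same form $\psi_e$ in those bits. On the run with consistent inputs $z$, we obtain for every $u\ne S$
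$$\sum_{e\ni u}\psi_e=\mathbf 1[u=v]\,z_t. \tag{5}$$
Let $F_e$ be the matrix whose row $(v,t)$ expresses this $\psi_e$ as a linear function of $z$. Its rank is at most the number of bits on $e$.

For an edge $g$ of $\Gamma_i$, sum $F_e$ over the links of its expansion that touch one end of $g$. Keep only the rows of nodes of level at most $i$ and the columns $J_0,\dots,J_i$. Call the result $F_g$. Summing (5) over the inner nodes of the expansion shows that both ends give the same matrix. Put
$$\Phi_i=\sum_{g\in E(\Gamma_i)}\operatorname{rank}F_g .$$

Let $v$ have level $i$, with incident edges $g,g'$ in $\Gamma_i$. Keep the rows of levels below $i$ and the rows of $v$. By (5), the matrices $F_g$ and $F_{g'}$ become
$$\begin{pmatrix}A_v&B\\ C&Z\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}A_v&B\\ C&Z+I\end{pmatrix},$$
where the last blocks of rows and columns belong to $v$ and $J_i$. Restrict $A_v$ to a maximal nonsingular square submatrix. The two Schur complements differ by $I$, so
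$$\operatorname{rank}F_g+\operatorname{rank}F_{g'}\ge2\operatorname{rank}A_v+|J_i| .$$

If $v$ and $v'$ were created from the edge $g^*$ of $\Gamma_{i-1}$, then $F_{g^*}=A_v+A_{v'}$. Sum over the $2\cdot4^{i-1}$ nodes of level $i$ and use subadditivity of rank:
$$\Phi_i\ge2\Phi_{i-1}+n\,2^{D+i-2}.$$
Hence $\Phi_D\ge nD\,4^{D-1}$. The protocol sends at least $\Phi_D$ bits. ∎

## APPENDIX C
## PROOF OF THEOREM 5

*The network.* Take an $m$-superconcentrator with $O(m)$ edges [25]. This is an acyclic graph with $m$ inputs and $m$ outputs, in which any equally large sets of inputs and outputs are joined by vertex-disjoint paths. Replacing vertices by binary trees, assume that indegrees and outdegrees are at most two.

Put $k=\lceil\sqrt m\rceil$. Join $S$ to $k$ inputs, forget the directions, and keep the component of $S$. The outputs are the *sensors*, with alphabet $\mathbb F_Q$, where $Q=2^q$. Other nodes have no data. We fix this network and take $q$ large.

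*The source $Y$.* Over a large enough field, a linear network code delivers $k$ symbols simultaneously to all receivers that have $k$ edge-disjoint paths from the source [19]. Attach a pendant edge to each sensor, and a virtual receiver to each set of $k$ pendant edges. We obtain a code in which $S$ sends $z\in\mathbb F_Q^k$, each link carries one symbol, and each sensor computes a symbol $Y_v$. Any $k$ of these symbols determine $z$. For uniform $z$ and any set $A$ of sensors, $H(Y_A)=q\min(|A|,k)$.

To gather $Y$, let $k$ sensors send their readings along disjoint paths. The sink solves for $z$ and runs the network code. Each sensor requests the alarm if the result differs from its reading. This protocol has zero error and cost $O(qm)$.

*The source $X$.* Draw $Q^k$ independent uniform codewords in $\mathbb F_Q^m$, and let $X$ be a uniformly selected one. Clearly $H(X_A)\le H(Y_A)$. For a set $A$ of sensors, the expected collision probability of $X_A$ is at most $Q^{-k}+Q^{-|A|}$. By Markov's inequality and a union bound, with probability at least $1/2$ all such $A$ satisfy $H(X_A)\ge H(Y_A)-m-2$. For large $q$ this gives the first claim.

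*A cheap protocol yields a small set.* Put $\gamma=(m\log m)/160$. Suppose that a zero-error protocol for $X$ has block length $n\le m^{1/4}$ and cost below $\gamma q$. Fix its public string without increasing the cost.

With probability at least $1/2$, it sends at most $2\gamma nq$ bits. Hence some vector of string lengths on the directed links, of total at most $2\gamma nq$, occurs with probability $1/\mathrm{poly}(q)$ or more. Here and below, the polynomial depends only on the network. Fix these lengths.

Let $B$ consist of $S$, its neighbors, and all nodes whose incident lengths total at least $kq/4$. Then $|B|\le1+k+16\gamma n/k=O(m^{3/4}\log m)$. All nodes other than $S$ have degree at most four. For large $m$, at most $m/2$ nodes therefore lie within distance $(\log m)/10$ of $B$.

The cuts between successive distance layers around $B$ are disjoint. One of them bounds a set $A$ that avoids $B$, contains at least $m/2$ sensors, and has total length at most $20\gamma nq/\log m=mnq/8$ on $\delta(A)$.

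For each $v\in A$, record which combinations of an input block and incident strings of the fixed lengths are consistent with its program. This table has at most $2^{nq+kq/4}\le Q^{k/2}$ entries.

Let $U$ be the set of input blocks of $A$ that, for some choice of cut strings, are the *only* input consistent with all these tables. Then $|U|\le Q^{mn/8}$. By Lemma 1 and zero error, the input of $A$ belongs to $U$ in every run with the fixed lengths.

Write a member of $U$ as a sequence of samples $(u_1,\dots,u_n)$. Let $\mu(\sigma)$ count the members with prefix $\sigma$. When $\mu(\sigma)>0$, put
$$\Lambda(\sigma)=\{y:\mu(\sigma,y)\ge Q^{-m/8}\mu(\sigma)\},$$
so that $|\Lambda(\sigma)|\le Q^{m/8}$. Along any member of $U$, the count falls from $|U|\le Q^{mn/8}$ to one. Thus $u_t\in\Lambda(u_1,\dots,u_{t-1})$ for some $t$. The samples are independent, so some fixed $\Lambda=\Lambda(\sigma)$ satisfies
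$$\Pr[X_A\in\Lambda]\ge\eta,\qquad\eta=1/\mathrm{poly}(q). \tag{6}$$

*No such set exists.* The set $\Lambda$ is determined by $n$, the lengths, $A$, the tables, and $\sigma$. For the fixed network, these choices define at most $2^{O(Q^{k/2})}$ candidate sets, regardless of the codewords.

A random codeword projects into a given candidate with probability at most $Q^{m/8-m/2}$. The probability that at least $\eta Q^k$ codewords do so is at most
$$\big(eQ^{-3m/8}/\eta\big)^{\eta Q^k}\le2^{-\eta Q^k}$$
for large $q$. By a union bound, with probability tending to one no candidate satisfies (6). Some choice of codewords therefore has both the required entropies and the required lower bound. ∎
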